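# TANGENT CONES OF 2-REGULAR COMPLEMENTARITY CONSTRAINTS: A PARITY THEOREM AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov described the tangent cone to parametric complementarity constraints under the assumption that 2-regular directions are dense in a certain second-order cone. We determine which nonzero cones arise in this way, up to linear mappings that are one-to-one on the cone, and with no bound on the number of complementarity pairs. A closed cone arises from a system with $n$ parameters if and only if it is semialgebraic and its intersection with the unit sphere is the support of a stably spherical $(n-1)$-cycle with coefficients $\pm1$. For $n=1$ this means that the number of rays is even. Stable sphericity is automatic for $n\le4$, but not for $n\ge5$. For instance, the cone of real positive semidefinite $k\times k$ matrices of rank at most one arises exactly when $k=2,4,8$. Without the density assumption, we characterize in the same sense the possible closures of the set of 2-regular directions, and draw consequences for optimality conditions.

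**Key words.** complementarity constraints, tangent cone, constraint qualification, 2-regularity, parity, stable homotopy.

**AMS subject classifications.** 90C33, 90C30, 14P10, 55P25.

## 1. Introduction.

We study the possible shapes of the tangent cone $T_D(z^*)$ to a set

$$D:=\{(x,y)\in\Re^n\times\Re^m\mid g(x,y)\ge0,\ y\ge0,\ \langle g(x,y),y\rangle=0\},\tag{1.1}$$

where $n,m\ge1$ and $g:\Re^{n+m}\to\Re^m$ is twice differentiable at $z^*=(x^*,y^*)\in D$. Such sets are feasible regions of mathematical programs with equilibrium constraints (MPEC) [13]. We call the $n$ components of $x$ the *parameters*.

Our starting point is the constraint qualification of Izmailov and Solodov [11]. As in that paper, indices with $g_i(z^*)>0$ are eliminated, so that $g(z^*)=0$, and we put

$$I_0:=\{i\mid y_i^*=0\},\qquad I_g:=\{i\mid y_i^*>0\}.$$

Let $A_g$ and $B_g$ be the first and second derivatives of $(g_i)_{i\in I_g}$ at $z^*$, and let $P_g$ be the orthogonal projector onto $(\operatorname{Im}A_g)^\perp$. For $h=(u,v)\in\Re^n\times\Re^m$, define

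$$\Phi(h):=\begin{pmatrix}\big(\min\{v_i,\langle\nabla g_i(z^*),h\rangle\}\big)_{i\in I_0}\\ A_gh+\frac12P_gB_g[h]^2\end{pmatrix},\qquad H:=\{h\mid\Phi(h)=0\}.\tag{1.2}$$

Then $H$ is the cone [11, (3.10)]. Let $K$ consist of those $h\in H$ with respect to which the mapping with components $y_ig_i$, $i\in I_0$, and $g_i$, $i\in I_g$, is 2-regular at $z^*$. By the computation in the proof of [11, Theorem 3.1],

$$K=\{h\in H\mid v_i+\langle\nabla g_i(z^*),h\rangle>0\ \ \forall\,i\in I_0,\ \ \operatorname{Im}\Phi'(h)=\Re^m\}.\tag{1.3}$$

The strict inequalities make $\Phi$ smooth near $h$. It is proved in [11] that $\operatorname{cl}K\subset T_D(z^*)\subset H$. Hence $T_D(z^*)=H$ under the *2-regularity constraint qualification*

$$\operatorname{cl}K=H,\tag{1.4}$$

which is weaker than the piecewise Mangasarian–Fromovitz constraint qualification (MFCQ).

When (1.4) fails, the reason may be a poor choice of constraints, or it may be the shape of the cone. We ask how to tell these cases apart: *which cones can be described by complementarity constraints satisfying* (1.4)? To allow auxiliary variables, we define a *representation* of a closed cone $T\subset\Re^d$ to be a system (1.1) with a point $z^*$, together with a linear mapping $\pi:\Re^{n+m}\to\Re^d$ that takes $H$ bijectively onto $T$. The number $m$ is arbitrary.

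We show that the 2-regular directions of any system lie, with multiplicity one, on a cycle of a special kind. For $n=1$, this forces an even number of rays under (1.4). Our main result is the converse: for nonzero closed semialgebraic cones, this cycle is the only obstruction.

For $n=1$ and affine $g$, the parity statement is essentially the classical degree argument for linear complementarity problems [15, 7]. Under suitable strong constraint qualifications, the feasible set is a Lipschitz manifold [12]. With no qualification, every closed semialgebraic cone of positive codimension is the tangent cone of a real algebraic set [8]. Our question is analogous to that of characterizing real algebraic sets topologically, which is answered in [3] up to dimension three. The invariant we use is classical. It comes from Spanier–Whitehead duality [18], was studied for smooth manifolds in [14, 4], and is close to the invariants of zero sets in [9]. Encoding piecewise linear functions by complementarity conditions is also standard [6]. The new part is the converse, in which a possibly singular cone must be reproduced exactly while every complementarity pair stays strict on a dense set.

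Section 2 collects the topological tools and treats an example with one parameter. Section 3 contains the characterization. Section 4 applies it to the optimality conditions of [11].

Our notation is as follows. Cones need not be convex, and *piecewise polyhedral* means a finite union of polyhedral cones. The *link* of a cone is its intersection with the unit sphere. We write $T^*$ for the positive dual cone of $T$, and $\mathcal H_r(X)$ for the reduced integral homology of $X$. Thus the coefficients of a $0$-cycle sum to zero. We put $s_+:=\max\{s,0\}$. For $t\ge0$, the projection of $s$ onto $[-t,t]$ is

$$[s]_t:=(s+t)_+-(s-t)_+-t.$$

For standard facts of topology and semialgebraic geometry, see [10] and [5].

## 2. Elements of the theory of spherical cycles.

Let $X$ be a nonempty compact semialgebraic set, and let $\zeta\in\mathcal H_r(X)$. If $X$ is a topological $r$-manifold near a point $\xi$, then its $r$-th local homology group at $\xi$ is infinite cyclic. The absolute value of the image of $\zeta$ in this group is the *multiplicity* of $\zeta$ at $\xi$. It is defined only at such points, and it is locally constant. Inside a maximal $r$-simplex of a triangulation, it is the absolute value of the coefficient of that simplex in $\zeta$.

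DEFINITION 2.1. *The class $\zeta$ is called stably spherical if, for some $k\ge0$, a continuous mapping from the sphere $S^{r+k}$ to the $k$-fold suspension of $X$ takes the fundamental class to the $k$-fold suspension of $\zeta$.*

If $X$ is the link of $T$, its $k$-fold suspension is the link of $T\times\Re^k$. Stably spherical classes form a subgroup, and they are preserved by continuous mappings.

Suppose now that $X$ is a proper subset of the unit sphere $S$ of $\Re^N$, and let $q:=N-n\ge1$. A continuous mapping $e:S\setminus X\to\Re^q\setminus\{0\}$ pulls back the generator of the reduced $(q-1)$-st cohomology of $\Re^q\setminus\{0\}$. Denote by $\zeta(e)\in\mathcal H_{n-1}(X)$ the Alexander dual of this pullback. We need the following form of known results.

THEOREM 2.2. *In this setting, the following statements hold.*

1. *The class $\zeta(e)$ is stably spherical. If $N\ge2n+3$, then every stably spherical class in $\mathcal H_{n-1}(X)$ has this form.*
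2. *If $X$ is a smooth submanifold of $S$ of codimension $q$ near $\xi$, then the multiplicity of $\zeta(e)$ at $\xi$ is the absolute value of the degree of $e$ on a small $(q-1)$-sphere normal to $X$ at $\xi$.*

Indeed, Spanier–Whitehead duality ([18], [2, Part III, §5]) identifies stable classes of mappings $S^{n-1}\to X$ with stable classes of mappings $S\setminus X\to S^{q-1}$, compatibly with Alexander duality. The set $S\setminus X$ has the homotopy type of a complex of dimension at most $N-1$. If $N\ge2n+3$, then $N-1\le2q-4$, so by the Freudenthal theorem each stable class of the second kind is represented without suspension. The second statement is the description of Alexander duality by linking numbers.

We shall also use the following theorem [14, 4]: a closed connected smooth manifold of positive dimension has a stably spherical fundamental class if and only if its tangent bundle is stably fiber homotopy trivial.

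EXAMPLE 2.1. Let $n=1$. Under piecewise MFCQ, each branch of $H$ is given by $m$ independent linear equations in $\Re^{m+1}$ and by inequalities that can be satisfied strictly. Hence $H$ is a line if $I_0=\emptyset$, and otherwise consists of exactly $2^{|I_0|}$ rays.

Condition (1.4) permits other numbers. Take $m=4$ and $z^*=(0,0,0,0,1)$. Write $\xi_1=x$, $\xi_2=y_4-1$, $\xi_3=-\xi_1-\xi_2$, and let

$$g_1=y_1-\xi_1+\xi_2,\quad g_2=y_2+y_1+\xi_2-\xi_3,\quad g_3=y_3+y_1-\xi_1+\xi_3,\quad g_4=\xi_3-y_2+y_3.$$

The first three complementarity conditions give

$$y_1=(\xi_1-\xi_2)_+,\quad y_2=(\xi_3-\max\{\xi_1,\xi_2\})_+,\quad y_3=(\min\{\xi_1,\xi_2\}-\xi_3)_+.$$

Then $g_4$ is the median of $\xi_1,\xi_2,\xi_3$, which vanishes exactly on the three lines $\xi_i=0$. At nonzero points of these lines the $\xi_i$ are distinct, so $K=H\setminus\{0\}$. Thus six rays can be represented under (1.4), but not under piecewise MFCQ.

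On the other hand, a finite set supports a $0$-cycle with all coefficients $\pm1$ only if it has an even number of points. By the next theorem, five rays cannot be represented under (1.4).

## 3. 2-regular cones for MPEC.

The necessary condition is a direct application of duality.

THEOREM 3.1. *Suppose that $K$ contains a nonzero element, and let $X$ be the link of $H$. Then some stably spherical class in $\mathcal H_{n-1}(X)$ has multiplicity one at every point of $K\cap X$.*

*Proof.* Let $S$ be the unit sphere of $\Re^{n+m}$, and let $h\in K\cap S$. Since $\Phi$ vanishes on the ray through $h$, we have $\Phi'(h)h=0$. By (1.3), the restriction of $\Phi$ to $S$ is therefore a submersion at $h$. Hence $X$ is a smooth submanifold of codimension $m$ near $h$, and $\Phi$ has degree $\pm1$ on a small normal sphere. Apply Theorem 2.2 with $e=\Phi$ and $q=m$. □

We now prepare the converse. Let $T'\subset T$ be closed semialgebraic cones in $\Re^d$ with links $X'\subset X$, and assume the following.

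> **(P)** There exist a nonempty semialgebraic set $G$, open in $X$, and a stably spherical class $\zeta\in\mathcal H_{n-1}(X)$, such that $\operatorname{cl}G=X'$ and $\zeta$ has multiplicity one at every point of $G$.

Regard $\Re^d$ as a coordinate subspace of $\Re^N$, where $N\ge\max\{d+1,2n+3\}$. Let $S$ be the unit sphere of $\Re^N$, and let $q:=N-n$. We treat in parallel the general case and the *polyhedral case*, in which $T$ and $T'$ are piecewise polyhedral. A subset of $S$ is *tame* if it is semialgebraic and, in the polyhedral case, is defined by a finite Boolean combination of homogeneous linear inequalities.

The first lemma fixes the signs of the equations to be constructed.

LEMMA 3.2. *There is a finite family of open $(n-1)$-simplices $\tau$ of a tame triangulation of $S$ whose union $\Gamma$ is a dense subset of $X'$, and for which the following statements hold.*

1. *Each $\tau$ is an analytic submanifold. There is a mapping $p^\tau:\Re^N\to\Re^q$ with homogeneous polynomial components (linear in the polyhedral case) that vanishes on $\tau$ and has surjective derivative there.*
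2. *There are pairwise disjoint open tame sets $U_\tau\subset S$ with $U_\tau\cap X=\tau$, and a continuous mapping $\rho:S\to\Re^q$ with zero set $X$, such that the sets $\{\pm\rho_i>0\}$ are tame and $\operatorname{sign}\rho_i=\operatorname{sign}p_i^\tau$ on $U_\tau$ for all $i$.*

*Proof.* The set $X'$ has dimension $n-1$ at each of its points, and $X'\setminus G$ has smaller dimension. In the general case, let $p_1,\dots,p_s$ be homogeneous generators of the ideal of polynomials vanishing on $T'$. Their Jacobian has rank $q$ on $T'$ outside a set of dimension less than $n$ [5, §3.3]. In the polyhedral case, $T'$ is a finite union of $n$-dimensional polyhedral cones. We then let the list $p_1,\dots,p_s$ contain $q$ linear forms defining the span of each of them.

Choose a semialgebraic triangulation $\Delta$ of $S$ compatible with $X$, $X'$, the signs of the $p_j$, and the zero sets of the $q\times q$ minors of their Jacobian [5, Theorem 9.2.1]. In the polyhedral case, take the radial image of a triangulated boundary of a cube. Linear operations within simplices will refer to $\Delta$. After a barycentric subdivision, every closed simplex that meets $X$ does so in a single face.

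Let $\tau$ range over the open $(n-1)$-simplices contained in $X'$. Their union is dense in $X'$. Each $\tau$ meets $G$, so it is a maximal simplex of $X$, and $\zeta$ has multiplicity one on it. By the choice of $\Delta$, some $q$ of the $p_j$ vanish on $\tau$ and have independent gradients there. They form $p^\tau$. Near a point of $\tau$, the zero set of $p^\tau$ in $S$ is an analytic $(n-1)$-manifold. By invariance of domain it coincides locally with $\tau$. This proves the first statement.

Let $Z_\tau$ be the union of the open simplices having $\tau$ as a proper face. These sets are disjoint from $X$. They are also pairwise disjoint, since a simplex with two faces $\tau\ne\tau'$ would meet $X$ in a face larger than $\tau$. The signs of $p^\tau$ are constant on open simplices, so $p^\tau$ has no zeros in $Z_\tau$.

By Theorem 2.2, $\zeta=\zeta(e)$ for some $e$. Fix $\xi\in\tau$ and a small neighborhood $B$ of $\xi$ such that $B\setminus\tau$ retracts by deformation onto a normal sphere. Both $e$ and $p^\tau$ have degree $\pm1$ on this sphere. Changing the sign of one component of $p^\tau$ if necessary, we make the degrees equal. By Hopf's theorem, $e$ and $p^\tau$ are then homotopic on $B\setminus\tau$ as mappings into $\Re^q\setminus\{0\}$. Homotheties centered at $\xi$ deform $Z_\tau$, within itself, into $B\setminus\tau$. Hence the two mappings are homotopic on $Z_\tau$.

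Let $\Delta'$ be the barycentric subdivision of $\Delta$. Let $W$ be its subcomplex spanned by the barycenters of simplices not contained in $X$. Let $W_\tau\subset W\cap Z_\tau$ be spanned by the barycenters of simplices having $\tau$ as a proper face. Denote by $\hat p^\tau$ the piecewise linear interpolant of $p^\tau$ on $\Delta'$. The sign of $p_i^\tau$ on a face of a simplex of $\Delta$ is either zero or its sign on that simplex. Therefore $\hat p_i^\tau$ and $p_i^\tau$ have the same sign everywhere.

It follows that $e$ is homotopic to $\hat p^\tau$ on $W_\tau$. By the homotopy extension property, there is a continuous $e_1:W\to\Re^q\setminus\{0\}$ equal to $\hat p^\tau$ on every $W_\tau$. Its linear interpolant $e_2$ on a sufficiently fine subdivision of $W$ has the same properties.

Every simplex of $\Delta'$ is the join of a simplex in $X$ and a simplex in $W$, one of which may be empty. On this join, define

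$$\rho((1-t)a+tw):=te_2(w),\qquad a\in X,\ w\in W,\ t\in[0,1].$$

The mapping $\rho$ is piecewise linear and has zero set $X$. Let $U_\tau\subset\tau\cup Z_\tau$ be the open star in $\Delta'$ of the barycenter of $\tau$. Its simplices are joins of simplices in $\operatorname{cl}\tau$ and in $W_\tau$. Thus $\rho=\hat p^\tau$ on $U_\tau$, which proves the second statement. □

We next describe functions that complementarity constraints can evaluate. Call a continuous function *generically nonzero* if it is nonzero on a dense subset of $\Gamma$. A polynomial that does not vanish identically on any $\tau$ is generically nonzero, by analyticity. We shall repeatedly use the following observation.

> **(G)** If $a$ is continuous and $w$ is generically nonzero, then $a+\varepsilon w$ is generically nonzero for all but countably many $\varepsilon$.

Indeed, the interiors in $\Gamma$ of the sets $\{a+\varepsilon w=0\}$ are pairwise disjoint.

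Fix a basis $\lambda_1,\dots,\lambda_N$ of generically nonzero linear forms, and put $\nu:=\sum_i|\lambda_i|$. A *program* is a finite list of functions on $\Re^N$ that begins with the coordinates and the functions $(\lambda_i)_+$. Each further entry is

- a *switch* $a_+$, or
- a *product* $ab/\nu$, defined to be zero at the origin,

where $a$ and $b$ are linear combinations of earlier entries. The entries $(\lambda_i)_+$ also count as switches. In the polyhedral case, products are not allowed.

Linear combinations of entries are called *elementary* functions. They are continuous and positively homogeneous of degree one, so it suffices to compare them on $S$. They include $\nu$ and are closed under $\max$ and $\min$. An elementary function is *admissible* if it has a program in which the argument of every switch is generically nonzero. Admissibility will give the strict inequalities in (1.3).

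Admissible functions form a vector space. In the general case, every polynomial agrees on $\{\nu=1\}$ with an admissible function. In both cases, the functions

$$\ell_i^\tau:=p_i^\tau/\nu^{\deg p_i^\tau-1}$$

are admissible.

LEMMA 3.3. *The following statements hold.*

1. *For every open tame $O\subset S$, there is an elementary function $\chi_O\ge0$ such that $O=\{\xi\in S\mid\chi_O(\xi)>0\}$.*
2. *Let $w\ge0$ be admissible and generically nonzero. For every elementary $f$ and every $\varepsilon>0$, there is an admissible $\tilde f$ with $|\tilde f-f|\le\varepsilon w$.*
3. *For each $\tau$, let $\chi_\tau\ge0$ be elementary and positive on $\tau$. Then there is an admissible, generically nonzero $\delta\ge0$ such that $\delta\le\chi_\tau$ on $\tau$ for every $\tau$.*

*Proof.* We may assume that $O\ne\emptyset$ and $O\ne S$. In the polyhedral case, $S\setminus O$ generates a finite union of cones $\{\xi\mid a_{jk}(\xi)\le0\ \forall k\}$ with linear $a_{jk}$. Take $\chi_O=\min_j\sum_k(a_{jk})_+$. In the general case, project $O$ radially onto $\{\nu=1\}$. By the finiteness theorem [5, Theorem 2.7.2], its image has the form $\{\max_j\min_ka_{jk}>0\}$ with polynomials $a_{jk}$. Take the homogeneous extension of $(\max_j\min_ka_{jk})_+$.

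For the second statement, start with an admissible program for $w$. Append the program for $f$, replacing its switches successively by $(\tilde a+\varepsilon_jw)_+$, where $\tilde a$ is the argument formed from the modified entries. The denominator $\nu$ is left unchanged. By (G), we can choose $\varepsilon_j\in(0,\eta)$ so that all new arguments are generically nonzero. For $\eta\le1$, all entries are bounded in absolute value by a fixed multiple of $\nu$. Induction along the program then gives $|\tilde f-f|\le c\eta w$, with $c$ independent of $\eta$. Take $\eta$ small.

For the third statement, let $E$ be the closed cone generated by the boundaries of the simplices $\tau$, with $E=\{0\}$ if $n=1$. Its dimension is less than $n$. All zeros of $\chi_\tau$ in $\operatorname{cl}\tau$ belong to $E$.

In the general case, take a nonnegative homogeneous polynomial $r$ whose zero set is the Zariski closure of $E$. It is generically nonzero. By the Łojasiewicz inequality [5, Corollary 2.6.7], there are $k$ and $c$ with $r^k\le c\chi_\tau$ on every $\operatorname{cl}\tau$. A small multiple of $r^k/\nu^{k\deg r-1}$ serves as $\delta$.

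In the polyhedral case, cover $E$ by the kernels of finitely many generically nonzero linear forms $\mu_j$. Since $\min\{a,b\}=a-(a-b)_+$, observation (G) lets us choose $c_j>0$ successively so that $\delta_0:=\min_jc_j|\mu_j|$ is admissible. Subdivide the cone over $\operatorname{cl}\tau$ into simplicial cones on which $\delta_0$ and $\chi_\tau$ are linear. On each extreme ray, $\chi_\tau=0$ implies $\delta_0=0$. Hence a small multiple of $\delta_0$ serves as $\delta$. □

An approximation would change the zero set. The next lemma corrects the error exactly.

LEMMA 3.4. *There is a mapping $R:\Re^N\to\Re^q$ with admissible components and zero set $T$, such that $R=\ell^\tau$ near each point of each $\tau$. There is also an admissible, generically nonzero function $\theta$ that vanishes on $X\setminus\Gamma$.*

*Proof.* Fix $i$. Put $f:=\chi_{\{\rho_i>0\}}-\chi_{\{\rho_i<0\}}$, $\psi_\tau:=\chi_{U_\tau}$, and

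$$R_i:=f+\sum_\tau\big([\ell_i^\tau]_{\psi_\tau}-[f]_{\psi_\tau}\big).$$

Outside the sets $U_\tau$ we have $R_i=f$. On $U_\tau$, the term $[\ell_i^\tau]_{\psi_\tau}$ has the sign of $\rho_i$, while $f-[f]_{\psi_\tau}$ has that sign or vanishes. Hence $\operatorname{sign}R_i=\operatorname{sign}\rho_i$ on $S$, and the zero set of $R$ is $T$. Moreover, $R_i=\ell_i^\tau$ on the open tame set

$$V_\tau:=\{\xi\in S\mid|f(\xi)|<\psi_\tau(\xi),\ |\ell_i^\tau(\xi)|<\psi_\tau(\xi)\},\qquad\tau\subset V_\tau\subset U_\tau.$$

It remains to find an admissible program for $R_i$. Apply the third statement of Lemma 3.3 to $\chi_\tau:=\chi_{V_\tau}$ to obtain $\delta$. By the second statement, there are admissible $\tilde\chi_\tau$ with $|\tilde\chi_\tau-\chi_\tau|\le\delta/4$. Put

$$\theta_\tau:=(\tilde\chi_\tau-\delta/2)_+,\qquad\theta:=\sum_\tau\theta_\tau.$$

The argument of $\theta_\tau$ is at least $\delta/4$ on $\tau$, and at most $-\delta/4$ outside $V_\tau$. Thus $\theta_\tau$ is admissible, is positive on a dense subset of $\tau$, and vanishes outside $V_\tau$. In particular, $\theta$ has the required properties.

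Use Lemma 3.3 once more, now with $w=\theta$, to find an admissible $\tilde R_i$ with $|\tilde R_i-R_i|\le\theta/2$. By (G), after adding a small multiple of $\theta$ to $\tilde R_i$, all the functions $\ell_i^\tau-\tilde R_i\pm\theta_\tau$ are generically nonzero, and still $|\tilde R_i-R_i|\le\theta$. We claim that

$$R_i=\tilde R_i+\sum_\tau[\ell_i^\tau-\tilde R_i]_{\theta_\tau}.\tag{3.1}$$

Outside the sets $V_\tau$ we have $\theta=0$, and both sides equal $\tilde R_i$. On $V_\tau$ we have $\theta=\theta_\tau$ and $|\ell_i^\tau-\tilde R_i|\le\theta_\tau$, and both sides equal $\ell_i^\tau$. The right-hand side of (3.1) is admissible by construction. □

We can now prove the main result.

THEOREM 3.5. *Let $T'\subset T$ be closed cones in $\Re^d$ with $T'\ne\{0\}$, and let $n\ge1$. The following statements are equivalent.*

1. *$T$ has a representation with $n$ parameters such that $\pi(\operatorname{cl}K)=T'$.*
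2. *$T$ and $T'$ are semialgebraic and satisfy* (P).

*In this case, $g$ can be chosen polynomial of degree at most two, with $D=z^*+H$ near $z^*$. If in addition $T$ and $T'$ are piecewise polyhedral, then $g$ can be chosen affine, with $\nabla g_i(z^*)$, $i\in I_g$, linearly independent.*

*Proof.* Assume the first statement. By (1.2) and (1.3), the cones $H$ and $K$ are semialgebraic, and $K$ is open in $H$. The mapping $h\mapsto\pi h/\|\pi h\|$ is a continuous bijection between the compact links of $H$ and $T$, hence a homeomorphism. Property (P) follows from Theorem 3.1, with $G$ the image of the link of $K$.

Assume the second statement. Take one admissible program for $R$ and $\theta$ from Lemma 3.4, and append the switch $\theta_+$. Introduce a variable for each entry, the first $N$ variables being $\xi\in\Re^N$. Then $\nu$, the $R_i$, and all arguments $a$, $b$ become linear forms in these variables.

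For a switch with variable $v$, impose

$$\min\{v,\,v-a\}=0,\tag{3.2}$$

which means that $v=a_+$. For a product with variable $s$, choose $\kappa$ such that $|ab|<\kappa\nu^2$ as functions of $\xi\ne0$. Introduce two more variables $v'$, $v''$, and impose

$$\min\{v',\,v'-s+\kappa\nu\}=0,\qquad\min\{v'',\,v''+s+\kappa\nu\}=0,\tag{3.3}$$

$$\nu s+(v')^2-(v'')^2-ab=0.\tag{3.4}$$

After elimination of $v'$ and $v''$, equation (3.4) reads

$$\nu s+(s-\kappa\nu)_+^2-(-s-\kappa\nu)_+^2=ab.$$

The left-hand side is strictly increasing in $s$, even when $\nu=0$. The only solution is therefore $s=ab/\nu$ for $\xi\ne0$, and $s=0$ for $\xi=0$. In both cases $v'=v''=0$. By induction along the program, conditions (3.2)–(3.4) determine the vector of all variables as a continuous function $h=\Lambda(\xi)$. Finally, impose the $q$ linear equations

$$R_i=0,\qquad i=1,\dots,q.\tag{3.5}$$

The solution set of (3.2)–(3.5) is $\Lambda(T)$.

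Let $\xi$ be a point of some $\tau$ at which no switch has zero argument. Such points are dense in $\Gamma$. At $\Lambda(\xi)$, the two entries of every minimum are different. The Jacobian of (3.2)–(3.4) with respect to the variables other than $\xi$ is block triangular, with diagonal blocks $1$ and $\operatorname{diag}(1,1,\nu)$. Moreover, $R'(\xi)=(\ell^\tau)'(\xi)$ is surjective. Hence the Jacobian of (3.2)–(3.5) is surjective at $\Lambda(\xi)$. In particular, the linear forms in (3.5) are independent.

We now write the system in the form (1.1). Conditions (3.2) and (3.3) form $I_0$, and are paired with their variables $v$, $v'$, $v''$. Equations (3.4) and (3.5) form $I_g$, and are paired with the variables $s$ and the last $q$ components of $\xi$. The remaining $N-q=n$ components of $\xi$ are the parameters. Let $z^*$ have entries $y_i^*=1$ for $i\in I_g$, and zeros elsewhere. Let $g_i(z)$ be the second entry of the corresponding minimum, or the left-hand side of the corresponding equation, evaluated at $h=z-z^*$.

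The rows of $A_g$ belonging to (3.4) are zero, and the others are independent. Thus $P_g$ is the coordinate projector onto the components (3.4), and $\Phi$ is exactly the left-hand side of (3.2)–(3.5). Consequently $H=\Lambda(T)$, and $D=z^*+H$ near $z^*$. The projection $\pi$ onto the first $d$ components of $\xi$ takes $H$ bijectively onto $T$.

We have shown that $\pi(K)$ contains a dense subset of $\Gamma$. Conversely, if $\Lambda(\xi)\in K$, then (1.3) applied to the switch $\theta_+$ gives $\theta(\xi)\ne0$, so that $\xi/\|\xi\|\in\Gamma$. Hence $\pi(\operatorname{cl}K)=T'$. In the polyhedral case there are no equations (3.4), which proves the last assertion. □

Taking $T'=T$ answers the question of Section 1.

COROLLARY 3.6. *Let $T\ne\{0\}$ be a closed semialgebraic cone, and fix a triangulation of its link $X$. Then $T$ has a representation with $n$ parameters satisfying* (1.4) *if and only if*

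1. *$X$ is the union of its closed $(n-1)$-simplices, and*
2. *these simplices can be oriented so that their sum is a stably spherical cycle.*

*For $n\le4$, the words "stably spherical" can be omitted. For $n=1$, the condition says that $X$ consists of an even number of points. For $n=2$, it says that $X$ is a graph in which every vertex has positive even degree.*

*Proof.* If (P) holds with $X'=X$, then every open maximal simplex meets $G$. It therefore has dimension $n-1$ and coefficient $\pm1$ in $\zeta$. Conversely, given the two conditions, let $G$ be the union of the open $(n-1)$-simplices.

A $0$-cycle is a sum of differences of points, so it is stably spherical. A homology class of dimension one, two or three is the image of the fundamental class of a closed oriented smooth manifold [19]. Such a manifold has stably trivial tangent bundle, so the class is stably spherical. The statement for $n=2$ is Euler's theorem on the decomposition of a graph into circuits. □

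EXAMPLE 3.1. Let $T$ be the set of nonnegative vectors in $\Re^d$ with at most $n$ nonzero components, where $1\le n\le d$. Then $T$ has a representation satisfying (1.4) *if and only if $d-n$ is odd*.

Its link is the $(n-1)$-skeleton of a simplex with $d$ vertices. Each set $J$ of $n-1$ vertices lies in $d-n+1$ maximal simplices, so this number must be even. If it is even, consider

$$\zeta:=\sum_{i_1<\dots<i_n}(-1)^{i_1+\dots+i_n}[i_1,\dots,i_n].$$

The coefficient of $J$ in the boundary of $\zeta$ is $\pm\sum_{k=1}^{d-n+1}(-1)^k=0$. Every cycle of the skeleton is an integer combination of boundaries of $n$-simplices, and hence is stably spherical. The case $d=2$, $n=1$ is a single complementarity pair.

EXAMPLE 3.2. Let $X$ be a simply connected closed smooth 4-manifold. The stable attaching class of its top cell is detected by the Steenrod square $Sq^2$, which on two-dimensional classes is the cup square modulo two. Hence its fundamental class is stably spherical exactly when its intersection form is even.

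The cone of Hermitian positive semidefinite $3\times3$ matrices of rank at most one has the complex projective plane as its link. This link is orientable, but its intersection form is odd, so no representation satisfies (1.4). Products of this cone with $\Re^{n-5}$ show that "stably spherical" cannot be omitted for any $n\ge5$.

By contrast, the cone over a triangulated K3 surface has a representation satisfying (1.4). It has none with $K=H\setminus\{0\}$. In that case the link would be a smooth manifold with trivial normal bundle, hence of signature zero, whereas a K3 surface has signature $-16$. Thus requiring 2-regularity only on a dense set enlarges the class of cones even when the link is a manifold.

EXAMPLE 3.3. Let $T$ be the cone of real symmetric positive semidefinite $k\times k$ matrices of rank at most one. Then $T$ has a representation satisfying (1.4) *if and only if $k\in\{2,4,8\}$*.

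For $k=1$, the cone is a single ray. For $k\ge2$, its link is the real projective space of dimension $k-1$, whose tangent bundle is stably the sum of $k$ copies of the tautological line bundle. By [1], this sum is stably fiber homotopy trivial exactly when $2^{\varphi}$ divides $k$. Here $\varphi$ is the number of integers $0<j<k$ congruent to $0$, $1$, $2$ or $4$ modulo $8$. The divisibility holds precisely for $k=2,4,8$.

## 4. Optimality conditions.

Consider the minimization of a differentiable function $f$ over $D$. By [11, Theorem 4.1], a local minimizer $z^*$ satisfies

$$\langle\nabla f(z^*),h\rangle\ge0\quad\forall\,h\in\operatorname{cl}K.\tag{4.1}$$

The primal-dual conditions of [11, Theorem 4.2] require an element of $K$ at which equality holds. Neither result assumes (1.4), but both are void if $K$ is empty. Theorem 3.5 tells us when this cannot be avoided.

THEOREM 4.1. *A closed semialgebraic cone $T\ne\{0\}$ with link $X$ has a representation with $n$ parameters and $K\ne\emptyset$ if and only if some stably spherical class in $\mathcal H_{n-1}(X)$ has multiplicity one at some point. In particular, for any system* (1.1), *if $H$ is convex and is not a subspace, then $K=\emptyset$.*

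*Proof.* Since $K$ is open in $H\ne\{0\}$, it contains a nonzero element whenever it is nonempty. Necessity thus follows from Theorem 3.5. For sufficiency, take for $G$ in (P) the intersection of $X$ with a small open ball about the given point. Finally, a closed convex cone that is not a subspace has a contractible link. □

Pang and Fukushima [16] identify situations in which the tangent cone of an MPEC, or its dual, can be computed from an ordinary nonlinear program. It is observed in [11] that this approach differs from 2-regularity. As far as the tangent cone itself is concerned, Theorem 4.1 shows how little the two overlap: under (1.4), a convex tangent cone must be a subspace.

It is also remarked in [11] that computing $K^*$ is difficult. Although (1.4) restricts the shape of $K$, the dual cone can still be as complicated as any proper convex semialgebraic cone.

THEOREM 4.2. *Let $C\subset\Re^d$, $d\ge2$, be a closed, convex, pointed semialgebraic cone with nonempty interior. There exist a system* (1.1) *with $d-1$ parameters satisfying* (1.4), *and a linear mapping $\pi$, with the following property. For $f(z)=\langle c,\pi z\rangle$, both* (4.1) *and local optimality of $z^*$ are equivalent to $c\in C$.*

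*Proof.* Let $T$ be the boundary of $C^*$. Its link is homeomorphic to $S^{d-2}$. By Theorem 3.5, it has a representation with $d-1$ parameters satisfying (1.4), in which $D=z^*+H$ near $z^*$. Both conditions then mean that $c\in T^*$. Since $C^*$ is the convex hull of $T$, we have $T^*=C$. □

Some such cones $C$ are not projections of spectrahedra, for example the cone of nonnegative ternary sextics [17]. Therefore, even under (1.4), condition (4.1) cannot always be expressed by a finite system of linear matrix inequalities in $\nabla f(z^*)$ and additional multipliers.

Our last example shows how Theorem 3.5 limits what (4.1) can detect, whichever representation is chosen.

EXAMPLE 4.1. Let $T=\{\xi\in\Re^2\mid\xi_1\ge0,\ \xi_1\xi_2\le0\}$ be the cone of a vanishing constraint. Its link consists of an arc and the isolated point $(0,1)$, so its reduced homology is nonzero only in dimension zero. Hence, in any representation, $K$ is empty unless $n=1$, and $\pi(K)$ is contained in the ray through $(0,1)$. By Theorem 3.5, some affine system makes this ray 2-regular.

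For $f(z)=\langle c,\pi z\rangle$, condition (4.1) therefore gives at most $c_2\ge0$. Nonnegativity of $\langle c,\cdot\rangle$ on all of $T$ requires $c_1\ge0$ and $c_2=0$.
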